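# Learning a Single Self-Gated Neuron under Every Symmetric Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient descent (GD) on the squared loss of a single neuron $x\mapsto\sigma(w^Tx)$ with a non-monotonic activation. For non-Gaussian inputs, Wu (2022) proved convergence with probability about $1/2$, provided the increasing part of $\sigma$ dominates its decreasing part. We show that no such condition is needed for self-gated activations with a symmetric S-shaped gate, including GELU, SiLU/Swish and hard-swish, when the inputs are symmetric and log-concave. For every covariance and every target, the target is the only critical point whose risk is below the risk at the origin, and a gradient inequality holds there with an absolute constant. This level is optimal. Consequently, for smooth gates GD converges linearly from every small initialization. For isotropic inputs, $O(d)$ samples suffice for exact recovery, and for error $O(\mathrm{OPT})$ under arbitrary labels.

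## 1 Introduction

A single neuron is the smallest model in which neural network training is non-convex. Given inputs $x\sim\mathcal D$ on $\mathbb R^d$ and a target $w^*\neq0$, the population and empirical risks are
$$
\mathcal R(w)=\tfrac12\mathbb E\big(\sigma(w^Tx)-\sigma(w^{*T}x)\big)^2,\qquad
\hat{\mathcal R}_n(w)=\frac1{2n}\sum_{i=1}^n\big(\sigma(w^Tx_i)-\sigma(w^{*T}x_i)\big)^2 .
$$
If $\sigma$ is monotonic, each input contributes a nonnegative amount to $\langle\nabla\mathcal R(w),w-w^*\rangle$. For GELU and SiLU, some inputs contribute a negative amount.

Wu (2022, Section 3) bounds the negative contributions by their worst case. This gives convergence of GD flow with probability about $1/2$ under a dominance condition on $\sigma$. With its stated constants, however, that condition fails for GELU and SiLU under every input distribution (see Section 3). We instead use log-concavity to balance the negative contributions against the positive ones.

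Our **main contributions** concern symmetric log-concave inputs and self-gated activations with a symmetric S-shaped gate.

- Proposition 1 proves that, for all $w$,
$$
\|\nabla\mathcal R(w)\|_{\Sigma^{-1}}\ge c\Big(1-\frac{\mathcal R(w)}{\mathcal R(0)}\Big)\|w-w^*\|_\Sigma ,\qquad \Sigma=\mathbb E[xx^T].
$$
The constant $c>0$ does not depend on the activation, the distribution, the dimension or the target.
- Theorem 3 deduces linear convergence. For GELU and SiLU it holds from every initialization in an explicit ball around the origin, for any covariance. For isotropic inputs and a small random initialization, the step size and the rate are absolute constants.
- Proposition 4 shows that the level $\mathcal R(0)$ is optimal even for Gaussian inputs. It also shows that the landscape result fails if either symmetry or log-concavity is dropped.
- Theorem 6 gives exact recovery from $O(d)$ isotropic samples. It also gives a constant-factor guarantee in the agnostic setting, which Wu left open. Wu's finite-sample bounds are stated for Gaussian inputs and leave a nonzero error for every finite $n$.

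### 1.1 Related work

**Monotonic activations.** Yehudai and Shamir (2020) prove $\langle\nabla\mathcal R(w),w-w^*\rangle\ge\lambda\|w-w^*\|^2$ on a cone, for inputs with spread marginals. Wu (2022) builds on that scheme, and so does our isotropic analysis. Soltanolkotabi (2017) obtains exact recovery of a ReLU from $O(d)$ Gaussian samples. Frei et al. (2020) and Diakonikolas et al. (2022) treat agnostic labels.

**Non-monotonic activations.** For Gaussian inputs, Ben Arous et al. (2021) analyze spherical SGD, and Das et al. (2026) find a convex basin around a unit target, which they reach by spectral initialization. Bruna et al. (2023) cover spherically symmetric and nearly Gaussian inputs. Young (2026) covers GELU and SiLU under product distributions, for unit targets that are spread over many coordinates. These works allow other activations, but rely on rotation invariance or on comparison with a Gaussian, and take the norm of the target as known. We need none of these.

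Wang et al. (2023, Appendix F) learn GELU and Swish neurons to error $O(\mathrm{OPT})+\varepsilon$ without assuming symmetry. They reduce to a monotonic activation and minimize a convex surrogate. Thus learnability by a tailored algorithm is known. Our results concern the squared loss itself and unmodified GD.

**Tools.** Splitting an activation into odd and even parts under symmetric inputs is a familiar device (Goel et al., 2018; Wu, 2022). We use the norms introduced by Ball (1988). The bound $p\ge8/27$ in Lemma 7 is Grünbaum's inequality for $(-1/3)$-concave measures; see Fradelizi et al. (2025) for a similar short proof.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants, and $z_\pm=\max(\pm z,0)$. We write $\|w\|_A^2=w^TAw$. For a random variable $Z$, we write $\|Z\|_2^2=\mathbb EZ^2$ and $\mathbb E[Z;A]=\mathbb E[Z1_A]$. After rescaling inputs and weights, we may assume $\kappa^{-1}I\preceq\Sigma\preceq I$. We put $B=\|w^*\|_\Sigma$, which is arbitrary.

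GD is the iteration $w_{t+1}=w_t-\eta\nabla\mathcal R(w_t)$, and GD flow is $\dot w_t=-\nabla\mathcal R(w_t)$. At a kink $z\ne0$, $\sigma'(z)$ denotes the one-sided derivative taken away from the origin.

**Log-concave measures.** We use four known facts.

- **(F1)** Linear images of log-concave distributions are log-concave, and one-dimensional log-concave distributions have log-concave tail functions (Prékopa, 1973).
- **(F2)** A centered log-concave variable $Z$ of unit variance satisfies $\mathbb P(|Z|>s)\le Ce^{-cs}$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** An isotropic log-concave density on $\mathbb R^2$ is at least $c$ on the centered disc of radius $1/9$ (ibid., Theorem 5.14).
- **(F4)** If $f$ is an even log-concave density on $\mathbb R^2$, then $z\mapsto(\int_0^\infty r^3f(rz)\,dr)^{-1/4}$ is a norm (Ball, 1988).

## 3 A General Result

**Assumption 1.**

- **Input distribution:** $\mathcal D$ has a log-concave density that is invariant under $x\mapsto-x$.
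- **Activation:** $\sigma(z)=z\phi(z)$, where $\phi:\mathbb R\to[0,1]$ is continuous, nondecreasing, concave on $[0,\infty)$, and satisfies $\phi(z)+\phi(-z)=1$.

The first condition covers all non-degenerate centered Gaussians and the uniform distribution on any origin-symmetric convex body. The second covers GELU, hard-swish, and Swish at every temperature.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) If $w^T\Sigma w^*\ge-\frac1{100}\|w\|_\Sigma\|w^*\|_\Sigma$, then*
$$
\langle\nabla\mathcal R(w),w-w^*\rangle\ge\tfrac1{100}\|w-w^*\|_\Sigma^2 .
$$

*(b) There is an absolute constant $c_0>0$ such that, for every $w$,*
$$
\|\nabla\mathcal R(w)\|_{\Sigma^{-1}}\ge c_0\Big(1-\frac{\mathcal R(w)}{\mathcal R(0)}\Big)\|w-w^*\|_\Sigma .
$$

The proof is in Appendix A. Outside the cone in (a), moving toward $w^*$ may increase the risk. The key step is to tilt that direction. For $w$ not parallel to $w^*$, the joint law of $(w^Tx,w^{*T}x)$ determines a number $\mu>0$ such that
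$$
\langle\nabla\mathcal R(w),\,w-w^*-\mu w\rangle\ge2\mu\,(\mathcal R(0)-\mathcal R(w)).\tag{1}
$$

**Comparison with the dominance condition.** Wu assumes that planar marginals have density at least $\beta$ on a disc of radius $\alpha$, that $\Sigma\preceq\tau I$, and that
$$
(\gamma^2+\zeta^2)\beta\alpha^4\,\frac{\sin^3(\pi/8)}{8\sqrt2}>\tau\zeta^2 .
$$
Here $\gamma\le\sup\sigma'$, and $\sigma'(z_1)\sigma'(z_2)\ge-\zeta^2$ for $z_1\ge0\ge z_2$. Integrating over the disc gives $\tau\ge\pi\beta\alpha^4/4$, so the condition forces $\zeta^2<0.007\gamma^2$. GELU and SiLU have $\zeta^2>0.09$ and $\gamma\le3/2$, so they never satisfy it.

### 3.1 Convergence

**Intuition.** Let $\Sigma=I$. A small random initialization lies in the ball $\|w-w^*\|<\|w^*\|$ only about half of the time, which explains the earlier probability $1/2$. On the cone in (a), however, GD gains distance to $w^*$ in proportion to the length it travels. This makes the larger set
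$$
\Omega=\{w:\|w-w^*\|\le\|w^*\|+\|w\|/800\}
$$
invariant. For general $\Sigma$ we use sublevel sets and part (b) instead.

**Lemma 2.** *Let $\Sigma=I$. The set $\Omega$ contains $0$ and lies in the cone of Proposition 1(a). If $w_0\sim\mathcal N(0,s^2I)$ with $s\le B/(1600\sqrt d)$, then $w_0\in\Omega$ with probability at least $1-2e^{-cd}$.*

*Proof.* We have
$$
B-\frac{w^Tw^*}B\le\|w-w^*\|\le B+\frac{\|w\|^2-2w^Tw^*}{2B}.
$$
The left inequality gives the inclusion in the cone. By the right one, $w_0\in\Omega$ whenever $\|w_0\|\le B/800$ and $w_0^Tw^*\ge-B\|w_0\|/1600$. By Gaussian and spherical concentration, each of these fails with probability at most $e^{-cd}$. ∎

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) If $\mathcal R(w_0)\le(1-\delta)\mathcal R(0)$ with $\delta>0$, then GD flow satisfies $\mathcal R(w_t)\le\mathcal R(0)\,e^{1/\delta-ct/\kappa}$.*

*(ii) If $\Sigma=I$, $w_0\in\Omega$ and $\eta\le1/800$, then GD satisfies*
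$$
\|w_t-w^*\|\le(1-\eta/400)^t\|w_0-w^*\| .
$$

*(iii) Let $\sigma'$ be $\Lambda$-Lipschitz and put $H=1+\Lambda B$. If $\|w_0\|\le cB/(\sqrt\kappa H)$ and $\eta\le c/H$, then for every $\varepsilon\in(0,1)$ GD satisfies*
$$
\mathcal R(w_t)\le\varepsilon\,\mathcal R(0)\quad\text{whenever}\quad\eta t\ge C\kappa\big(\kappa H+\log(1/\varepsilon)\big).
$$

The proof is in Appendix B.

**Remark.** Part (ii) uses only an inequality of type (a) on a cone wider than a half-space, and a bound $\|\nabla\mathcal R(w)\|\le G\|w-w^*\|$. Wu's gradient estimate is continuous in the angle, so both are available in Wu's setting when $\sigma$ is Lipschitz. There the same proof raises the success probability from about $1/2$ to $1-2e^{-c'd}$, with constants depending on the parameters of that setting.

### 3.2 Optimality

**Proposition 4.** *Let $\sigma$ be GELU and let $\delta>0$. In each of the following cases, a target $w^*$ with the stated property exists.*

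*(i) For $\mathcal D=\mathcal N(0,I_d)$, there is a critical point $w\ne w^*$ with $\mathcal R(w)\le(1+\delta)\mathcal R(0)$. If $d=1$, it is a local minimum.*

*(ii) For some symmetric isotropic $\mathcal D$ on $\mathbb R^2$ with a smooth positive density, there is a non-global local minimum with $\mathcal R(w)\le\delta\mathcal R(0)$.*

*(iii) For some non-centered Gaussian on $\mathbb R$, there is a non-global local minimum with $\mathcal R(w)\le\delta\mathcal R(0)$.*

The proof is in Appendix C. The distribution in (ii) satisfies Wu's input assumption, so Proposition 1(b) cannot hold under that assumption alone.

## 4 Learning with Finite Samples

Exact recovery needs a gradient error that vanishes at $w^*$. For $\delta\in(0,1)$, put $m=d+\log^2(2/\delta)$.

**Proposition 5.** *Suppose Assumption 1 holds, $\xi\in(0,1)$, and $n\ge Cm\,\xi^{-2}\log^4(2/\xi)$. With probability at least $1-\delta$, we have $\frac1n\sum_ix_ix_i^T\preceq2\Sigma$ and, for all $w$ and $w^*$,*
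$$
\|\nabla\hat{\mathcal R}_n(w)-\nabla\mathcal R(w)\|_{\Sigma^{-1}}\le\xi\|w-w^*\|_\Sigma .
$$

For arbitrary labels $Y_i$, let $\hat{\mathcal L}_n(w)=\frac1{2n}\sum_i(\sigma(w^Tx_i)-Y_i)^2$.

**Theorem 6.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$ over the inputs.*

*(i) Let $\Sigma=I$ and $n\ge Cm$. For all labels, all $w^*\neq0$, all $w_0\in\Omega$ and all $\eta\le1/800$, GD on $\hat{\mathcal L}_n$ satisfies*
$$
\|w_t-w^*\|\le\max\Big\{(1-\eta/400)^t\|w_0-w^*\|,\ C\hat{\mathcal L}_n(w^*)^{1/2}\Big\}.
$$

*(ii) If $n\ge Cm\,\kappa^3H^2\log^4(2\kappa H)$, then Theorem 3(iii) holds for GD on $\hat{\mathcal R}_n$.*

Both results are proved in Appendix D. With realizable labels, (i) gives linear convergence to $w^*$ from $O(d)$ samples. This order is optimal, since fewer than $d$ samples cannot determine $w^*$.

For i.i.d. labeled samples, let $\mathcal L=\mathbb E\hat{\mathcal L}_n$, fix any comparator $w^*\ne0$, and start at $w_0=0$. We have $\mathcal L(w)\le2\mathcal L(w^*)+2\mathcal R(w)$, and $\mathcal R(w)\le\|w-w^*\|^2$ by (4) below. Applying Markov's inequality to $\hat{\mathcal L}_n(w^*)$ shows that, with $O(d)$ samples and probability at least $0.9$,
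$$
\mathcal L(w_t)\le C\mathcal L(w^*)+2e^{-\eta t/200}\|w^*\|^2 .
$$

## 5 Conclusion

For self-gated neurons and symmetric log-concave inputs, non-monotonicity creates no spurious critical point below the risk at the origin, although it can create one just above. This suffices for unmodified GD to learn the neuron. Our proof uses symmetry in an essential way, and we do not know whether mean zero would be enough. We also do not claim that the dependence on $\kappa$ and $H$ is sharp.

## A Proof of Proposition 1

### A.1 Symmetrization

Put $a=2\phi-1$ and $h(z)=za(z)$. Then $h$ is even and $\sigma(z)=(z+h(z))/2$. For $s>0$, using right derivatives, set
$$
b(s)=sa'(s),\qquad\omega(s)=1-a(s)+b(s).
$$
Concavity gives $0\le b\le a\le1$. Hence $h'=a+b\in[a,2a]$ on $(0,\infty)$. The function $h'$ is odd, and $h'(0)=0$.

The nonnegative measure $-t\,da'(t)$ gives mass $a(s)-b(s)\le1$ to $(0,s]$. Placing the remaining mass at infinity defines a random variable $T\in(0,\infty]$. Since $a'(\infty)=0$, we have $a'(s)=\mathbb E_T[T^{-1};T>s]$. As $1-h'=\omega-2b$, it follows that
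$$
\omega(s)=\mathbb P(T>s),\qquad1-h'(s)=\mathbb E_T[\,1-2s/T;\ T>s\,].\tag{2}
$$

Write $u=w^Tx$, $v=w^{*T}x$ and $\Delta=v-u$. Odd functions of $x$ have mean zero, so
$$
8\mathcal R(w)=\mathbb E\big[\Delta^2+(h(v)-h(u))^2\big],\qquad
4\nabla\mathcal R(w)=-\mathbb E\big[\big(\Delta+h'(u)(h(v)-h(u))\big)x\big].\tag{3}
$$
The function $h'$ is bounded, continuous at $0$, and continuous off a countable set. Thus $\mathcal R$ is $C^1$ by dominated convergence. Since $|h'|\le2$ and $|h(v)|\le|v|$,
$$
\tfrac18\|\Delta\|_2^2\le\mathcal R(w)\le\tfrac58\|\Delta\|_2^2,\qquad
\tfrac18B^2\le\mathcal R(0)\le\tfrac14B^2,\qquad
\|\nabla\mathcal R(w)\|_{\Sigma^{-1}}\le\tfrac54\|\Delta\|_2.\tag{4}
$$

Define two even functions of $(u,v)$:
$$
\chi=h'(u)(h(v)-h(u))\Delta,\qquad
\Gamma=uv+h(u)h(v)+|u|\,b(|u|)\,(h(u)-h(v)).
$$
Expanding (3), with $uh'(u)=h(u)+|u|b(|u|)$, gives
$$
\mathbb E[\Delta^2+\chi]=4\langle\nabla\mathcal R(w),w-w^*\rangle,\qquad
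\mathbb E\Gamma=4\langle\nabla\mathcal R(w),w\rangle+8(\mathcal R(0)-\mathcal R(w)).\tag{5}
$$
When $\chi\ne0$, it has the sign of $u(u+v)$. So $\chi$ can be negative only on $W=\{u<0<u+v\}$ and on $-W$. There $\chi_-\le2|v||\Delta|$, and Cauchy–Schwarz gives
$$
\langle\nabla\mathcal R(w),w-w^*\rangle\ge\tfrac1{12}\|\Delta\|_2^2\qquad\text{if }\|\Delta\|_2\ge3B.\tag{6}
$$

### A.2 A lemma on planar log-concave measures

Let $(u,y)$ have an even log-concave density $f$. Let $\nu$ be the probability measure with density proportional to $y_+^2f(u,y)$. For every even integrable function $g$,
$$
\mathbb Eg=\mathbb E[y^2]\;\mathbb E_\nu[g/y^2].\tag{7}
$$
Define
$$
\theta=u/y,\qquad S(s)=\nu(\theta>s),\qquad p=S(0),\qquad\mu=-\frac{S'(0)}{3p}.
$$

**Lemma 7.** *We have $0<p<1$ and $\mu>0$, and the following hold.*

1. *$S(s)\le p(1+\mu s)^{-3}$ for $s\ge0$.*
2. *$\mu\,\mathbb E_\nu\theta_-\ge1-\frac32p^{1/3}+\frac12p=\frac12(1-p^{1/3})^2(2+p^{1/3})$.*
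3. *$\mathbb E_\nu\big[\,1-h'(|u|)+\mu|\theta|\,\omega(|u|);\ u<0\,\big]\ge0$.*
4. *If $\mathbb E[uy]=0$, then $\mathbb E_\nu[h'(|u|);u<0]\le23/27$.*

*Proof.* The density of $\theta$ at $s$ is proportional to $\int_0^\infty y^3f(sy,y)\,dy$. By (F4) it equals $N(s)^{-4}$ for a positive convex function $N$ on $\mathbb R$. In particular, $0<p<1$ and $\mu>0$.

Where $N'(s)>0$, bounding $N$ below by its tangent gives $S\le1/(3N'N^3)$. Hence $(SN^3)'=3SN^2N'-1/N\le0$ almost everywhere. Therefore $(S^{-1/3})'=\frac13(SN^3)^{-4/3}$ is nondecreasing, and $S^{-1/3}$ is convex. Its tangent at zero gives
$$
(p/S(s))^{1/3}\ge1+\mu s\qquad(s\in\mathbb R).
$$
This proves claim 1.

Under $\nu$, the variable $r=S(\theta)/p$ is uniform on $(0,1/p)$. On $\{\theta<0\}=\{r>1\}$, the last display gives $\mu|\theta|\ge1-r^{-1/3}$, which increases with $r$. So every event $A\subset\{\theta<0\}$ with $\nu(A)=p(\rho-1)$ satisfies
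$$
\mu\,\mathbb E_\nu[|\theta|;A]\ge p\int_1^\rho(1-r^{-1/3})\,dr=p\big(\rho-\tfrac32\rho^{2/3}+\tfrac12\big).\tag{8}
$$
Taking $\rho=1/p$ proves claim 2.

By (2), claim 3 follows if, for every $t\in(0,\infty]$,
$$
\mathbb E_\nu\big[\,1-2|u|/t+\mu|\theta|;\ -t<u<0\,\big]\ge0.\tag{9}
$$
The case $t=\infty$ is trivial. For finite $t$, let $q(s)=\nu(u>-s)$ and $\rho=q(t)/p\ge1$. The measure $\nu$ is log-concave, so (F1) gives $q(s)\ge p\rho^{s/t}$ on $[0,t]$. Integrating by parts,
$$
\int_0^t\Big(1-\frac{2s}t\Big)dq(s)=\frac2t\int_0^tq(s)\,ds-q(t)-p\ge p\Big(2\int_0^1\rho^z\,dz-\rho-1\Big).
$$
Adding (8), the left side of (9) is at least
$$
p\Big(2\int_0^1\rho^z\,dz-\tfrac32\rho^{2/3}-\tfrac12\Big)
=p\sum_{k\ge1}\frac{(\log\rho)^k}{k!}\Big(\frac2{k+1}-\Big(\frac23\Big)^{k-1}\Big).
$$
The last bracket vanishes at $k=1$ and is nonnegative afterwards, because $(k+1)/(k+2)\ge2/3$. This proves claim 3.

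Finally, if $\mathbb E[uy]=0$, then $\mathbb E_\nu\theta=0$ by (7). Integrating claim 1 gives $\mu\mathbb E_\nu\theta_-=\mu\mathbb E_\nu\theta_+\le p/2$. Claim 2 then forces $p\ge8/27$. By claim 3 and $\omega\le1$,
$$
\mathbb E_\nu[h'(|u|);u<0]\le(1-p)+p/2\le23/27.\qquad∎
$$

### A.3 Proof of part (a)

If $w=0$, then $\chi=0$ and the claim follows from (5). Otherwise write $v=\beta u+y$ with $\mathbb E[uy]=0$, so that
$$
\|\Delta\|_2^2=\|y\|_2^2+(1-\beta)^2\|u\|_2^2 .
$$
If $\beta<0$, then $\|v\|_2\le\|\Delta\|_2$. So in all cases the hypothesis gives $\beta_-\|u\|_2\le\|\Delta\|_2/100$.

On $W$, put $s=-u\in(0,v)$ and $a=a(s)$. By the AM–GM inequality,
$$
\chi_-\le h'(s)(v-as)(v+s)\le h'(s)\Big(v+\frac{1-a}2s\Big)^2 .
$$
Moreover,
$$
0\le v+\frac{1-a}2s=y+\frac{1-a}2(1-\beta)s-\frac{1+a}2\beta s\le y_++\frac{1-a}2|1-\beta|s+\beta_-s .
$$
Since $h'(s)(1-a)^2/4\le a(1-a)^2/2\le2/27$, on $W$ we obtain
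$$
\sqrt{\chi_-}\le\sqrt{h'(s)}\,y_++\sqrt{2/27}\,|1-\beta|s+\sqrt2\,\beta_-s .
$$

By symmetry, $\mathbb E\chi_-=2\mathbb E[\chi_-;W]$ and $2\mathbb E[s^2;W]\le\|u\|_2^2$. Claim 4 of Lemma 7 gives $2\mathbb E[h'(s)y_+^2;W]\le\frac{23}{27}\|y\|_2^2$; this bound is trivial if $y\equiv0$. The Minkowski and Cauchy–Schwarz inequalities now give
$$
\sqrt{\mathbb E\chi_-}\le\sqrt{\tfrac{23}{27}}\|y\|_2+\sqrt{\tfrac2{27}}|1-\beta|\|u\|_2+\sqrt2\beta_-\|u\|_2
\le\Big(\sqrt{\tfrac{25}{27}}+\tfrac{\sqrt2}{100}\Big)\|\Delta\|_2 .
$$
The square of the last constant is below $0.96$. Thus $\mathbb E[\Delta^2+\chi]\ge0.04\|\Delta\|_2^2$, and (5) proves (a). ∎

### A.4 Proof of inequality (1)

Let $w$ and $w^*$ be linearly independent. We now apply Lemma 7 with $y=u+v$, which defines $\mu$. By (5) and (7), it suffices to prove $\mathbb E_\nu Q\ge0$, where
$$
Q=(\Delta^2+\chi-\mu\Gamma)/y^2 .
$$
We show that each sign of $u$ contributes a nonnegative amount.

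**The region $u<0<y$.** Put $s=-u$, so that $y=v-s$, and evaluate $a,b,\omega,h'$ at $s$. Using $h(v)\le v$, $a\geq b$ and $ab\le\omega$,
$$
\Gamma=-sv+s(a-b)h(v)+s^2ab\le-\omega sv+\omega s^2=-\omega|\theta|y^2 .
$$
Next, $\chi\ge-h'\cdot(v-as)(v+s)$ gives
$$
\Delta^2+\chi-(1-h')y^2\ge vs\big(4-(3-a)h'\big)+(1+a)h's^2\ge0,
$$
because $(3-a)h'\le2a(3-a)\le4$. Hence $Q\ge1-h'+\mu|\theta|\omega$. Claim 3 of Lemma 7 gives $\mathbb E_\nu[Q;u<0]\ge0$.

**The region $u>0$, $y>0$.** Here $u=\theta y$, $v=(1-\theta)y$ and $\Delta=(1-2\theta)y$. Let
$$
F_0(s)=(1-2s)^2-\mu s(1-s)=1-(4+\mu)s(1-s).
$$

If $\theta\le1/2$, then $0<u\le v$. Put $A=a(u)a(v)\in[0,1]$. Since $h'(u)\ge a(u)$ and $h(v)-h(u)\ge a(v)\Delta\geq0$, we have $\chi\ge A\Delta^2$ and $\Gamma\le(1+A)uv$. Thus $Q\ge(1+A)F_0(\theta)$.

If $\theta>1/2$, then $|v|<u$ and $\chi\ge0$. Since $ub(u)\le h(u)$, we have $\Gamma\le uv+h(u)^2\le uy$. Thus $Q\ge(1-2\theta)^2-\mu\theta\ge-\mu/2-\mu^2/16$.

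In both cases $Q\ge F(\theta)$, where
$$
F(s)=\begin{cases}\min\{F_0(s),2F_0(s)\},&0\le s\le1/2,\\ -\mu/2-\mu^2/16,&s>1/2.\end{cases}
$$
The function $F$ is nonincreasing, has $F(0)=1$, and jumps down by $\mu^2/16$ at $1/2$. Its zero $s_0\in(0,1/2)$ satisfies
$$
(1-2s_0)^2=\frac\mu{4+\mu},\qquad s_0\ge\frac1{4+\mu}.
$$
Differentiating in $z$ verifies the formula
$$
J(z):=\int_z^{1/2}\frac{1-2s}{(1+\mu s)^3}\,ds=\frac{(1-2z)^2}{2(2+\mu)(1+\mu z)^2}.
$$
Now $\mathbb E_\nu[F(\theta);\theta>0]=p+\int_0^\infty S\,dF$. Claim 1 of Lemma 7 therefore yields
$$
\begin{aligned}
\frac1p\,\mathbb E_\nu[Q;u>0]
&\ge1-(4+\mu)\big(J(0)+J(s_0)\big)-\frac{\mu^2}{2(2+\mu)^3}\\
&=\frac\mu{2(2+\mu)}\Big[1-\frac1{(1+\mu s_0)^2}-\frac\mu{(2+\mu)^2}\Big]\\
&\ge\frac\mu{2(2+\mu)}\cdot\frac{3\mu^2+4\mu}{4(2+\mu)^2}>0 .
\end{aligned}
$$
The last line uses $1+\mu s_0\ge2(2+\mu)/(4+\mu)$. This proves (1). ∎

### A.5 Proof of part (b)

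The claim is trivial if $\mathcal R(w)\ge\mathcal R(0)$, and it follows from (a) if $\mathbb E[uv]\ge0$. So assume $\mathcal R(w)<\mathcal R(0)$ and $\mathbb E[uv]<0$. A negative multiple of $w^*$ has $\sigma(u)\sigma(v)\le0$, and hence risk at least $\mathcal R(0)$. Thus $w$ and $w^*$ are linearly independent, and (1) applies. It remains to bound $\mu$ from below.

By (4), $\|u\|_2^2+B^2\le\|\Delta\|_2^2\le2B^2$. Hence $\|u\|_2\le B$ and $\|y\|_2=\|2v-\Delta\|_2\ge B/2$. By (7),
$$
\mathbb E_\nu\theta_-\le(\mathbb E_\nu\theta^2)^{1/2}=\|u\|_2/\|y\|_2\le2 .
$$

Pass to coordinates in which $\Sigma=I$. The angle between $w$ and $w^*$ is obtuse and $\|w\|\le\|w^*\|$, so the angle between $w$ and $w+w^*$ is at least $\pi/4$. In their span, $\{u<0<y\}$ is therefore a sector of opening at least $\pi/4$. By (F1) and (F3),
$$
1-p=2\,\mathbb E[y^2;u<0<y]/\mathbb E[y^2]\ge c .
$$
Claim 2 of Lemma 7 now bounds $\mu$ below by an absolute constant. Inequality (1) then gives
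$$
\|\nabla\mathcal R(w)\|_{\Sigma^{-1}}\ge\frac{2\mu\,(\mathcal R(0)-\mathcal R(w))}{(\sqrt2+\mu)B}\ge c\,\frac{\mathcal R(0)-\mathcal R(w)}B .
$$
Since $\mathcal R(0)\ge B^2/8$ and $B\ge\|\Delta\|_2/\sqrt2$, part (b) follows. ∎

## B Proof of Theorem 3

Write $e_t=\|w_t-w^*\|_\Sigma$ and $\rho_t=\mathcal R(w_t)/\mathcal R(0)$. Proposition 1(b) and (4) give, when $\rho_t\le1$,
$$
\|\nabla\mathcal R(w_t)\|\ge c_0\kappa^{-1/2}(1-\rho_t)e_t,\qquad e_t^2\ge\mathcal R(w_t).\tag{10}
$$

**Part (i).** Along the flow, $\dot\rho_t\le-c_0^2\kappa^{-1}(1-\rho_t)^2\rho_t$. On $(0,1)$, the function $\Phi(\rho)=\log\rho+(1-\rho)^{-1}$ satisfies $\Phi'(\rho)\ge3/(4\rho(1-\rho)^2)$. So, as long as $\rho_t>0$,
$$
\log\rho_t\le\Phi(\rho_t)\le1/\delta-3c_0^2t/(4\kappa).
$$

For use in Appendix D, we prove the other two parts for an inexact iteration
$$
w_{t+1}=w_t-\eta g_t,\qquad\|g_t-\nabla\mathcal R(w_t)\|\le\xi e_t+\zeta.\tag{11}
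$$

**Part (ii).** Let $\xi\le1/400$. We show that, for every $t$,
$$
e_{t+1}\le\max\{(1-\eta/400)e_t,\ 5000\zeta\}.\tag{12}
$$
Part (ii) is the case $\xi=\zeta=0$.

By (4), every step satisfies $e_{t+1}\le2e_t+\zeta$. Call step $t$ *good* if $e_t\ge400\zeta$ and either $w_t\in\Omega$ or $e_t\ge3B$. At a good step, Lemma 2, Proposition 1(a), (4) and (6) give
$$
\langle g_t,w_t-w^*\rangle\ge e_t^2/200,\qquad\|g_t\|\le2e_t .
$$
Thus $e_{t+1}^2\le(1-\eta/100+4\eta^2)e_t^2$, which implies $e_{t+1}\le(1-\eta/400)e_t$. Also $\|w_{t+1}\|\ge\|w_t\|-2\eta e_t$. So a good step does not increase $e_t-\|w_t\|/800$, and it cannot leave $\Omega$.

Suppose $801\zeta\le B$. A step from $\Omega$ that is not good ends with $e_{t+1}\le801\zeta\le B$, which is again in $\Omega$. So all iterates lie in $\Omega$, and (12) holds.

Suppose $801\zeta>B$. Then every step with $e_t\ge2403\zeta$ is good, and every other step ends with $e_{t+1}\le4807\zeta$. Again (12) holds.

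**Part (iii).** Let $\zeta=0$ and $\xi\le c\kappa^{-3/2}H^{-1}$. For $u=w^Tx$ and $\tilde u=\tilde w^Tx$, the bound $|\sigma'|\le3/2$ gives
$$
\big|(\sigma(u)-\sigma(v))\sigma'(u)-(\sigma(\tilde u)-\sigma(v))\sigma'(\tilde u)\big|\le\big(\tfrac94+\tfrac32\Lambda|u-v|\big)|u-\tilde u| .
$$
We have $\|\mathbb E[Zx]\|\le\|Z\|_2$ for every $Z$, and (F2) controls fourth moments. So $\nabla\mathcal R$ is $L$-Lipschitz on $\{\|w-w^*\|_\Sigma\le3B\}$, with $L=CH\ge1$.

Take $\eta\le1/(40L)$. Suppose that $e_t\le2B$ and $\|g_t-\nabla\mathcal R(w_t)\|\le\frac12\|\nabla\mathcal R(w_t)\|$. Then the step stays in the above set, and
$$
\mathcal R(w_{t+1})\le\mathcal R(w_t)-\eta\langle\nabla\mathcal R(w_t),g_t\rangle+\tfrac\eta2\|g_t\|^2
\le\mathcal R(w_t)-\tfrac{3\eta}8\|\nabla\mathcal R(w_t)\|^2.\tag{13}
$$

*Leaving the origin.* By (3), $\gamma:=\|\nabla\mathcal R(0)\|=\|\Sigma w^*\|/4$ lies in $[B/(4\sqrt\kappa),B/4]$. On the ball $\|w\|\le\gamma/(10L)$, the gradient norm lies in $[0.9\gamma,1.1\gamma]$, and the error in (11) is at most $\gamma/10$. So a step from this ball has length at most $1.2\eta\gamma$, and by (13) it lowers the risk by at least $\eta\gamma^2/4$.

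The hypothesis on $w_0$ ensures $\|w_0\|\le\gamma/(400L)$. Let $t_0=\lceil1/(40L\eta)\rceil$. Since $\eta t_0\le1/(20L)$, the iterates stay in the ball up to time $t_0$. Hence
$$
\mathcal R(w_{t_0})\le\mathcal R(0)+\frac{1.1\gamma^2}{400L}-\frac{\gamma^2}{160L}\le\mathcal R(0)-\frac{\gamma^2}{400L}.
$$
By (4), $1-\rho_{t_0}\ge\delta_0:=1/(1600\kappa L)$.

*Descent to the target.* Our choice of $\xi$ ensures $\xi\le c_0\delta_0/(2\sqrt\kappa)$. By (4), (10) and induction, (13) applies at all $t\ge t_0$ and gives
$$
\rho_{t+1}\le\rho_t-c\eta\kappa^{-1}(1-\rho_t)^2\rho_t .
$$
Starting from a value $\delta'<1/2$, the quantity $1-\rho_t$ doubles or reaches $1/2$ within $C\kappa/(\eta\delta')$ steps. Summing over the doublings, $\rho_t\le1/2$ after at most $C\kappa/(\eta\delta_0)$ steps. From then on, $\rho_t$ contracts by a factor $1-c\eta/\kappa$ per step. This proves (iii). ∎

## C Proof of Proposition 4

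Let $Z$ be symmetric, square integrable and almost surely nonzero. Put $r_K(s)=\frac12\mathbb E(\sigma(-sZ)-\sigma(KZ))^2$. For fixed $s>0$, dominated convergence gives
$$
\frac{r_K(s)-r_K(0)}K\longrightarrow g(s):=\mathbb E\big[|\sigma(-sZ)|\,Z_+\big]\qquad(K\to\infty).
$$
Since $g(1)>0$ and $g(s)\to0$ as $s\to\infty$, we can fix $s_1>1$ with $g(s_1)<g(1)$. As $r_K(0)$ has order $K^2$, for large $K$ we have
$$
r_K(s_1)<r_K(1),\qquad r_K(s_1)\le(1+\delta)r_K(0).
$$
Fix such a $K$. Since $r_K(s)\to\infty$ as $s\to\infty$, there is $s_2>s_1$ such that $r_K$ attains its minimum over $[1,s_2]$ only in the interior.

**(i)** Take $Z\sim\mathcal N(0,1)$ and $w^*=(K,0,\dots,0)$. By rotation invariance, the gradient at a point of the first coordinate axis is parallel to that axis. So an interior minimizer $s$ gives the required point $(-s,0,\dots,0)$.

**(ii)** First let $x$ be uniform on the four points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. Take $Z=\pm\sqrt2$ and $w^*=(K,K')$. Then $2\mathcal R(w)=r_K(-w_1)+r_{K'}(-w_2)$.

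On the box $[-s_2,-1]\times[K'-1,K'+1]$, the minimum is positive, independent of $K'$, and attained only in the interior. For large $K'$ it is below $\delta\mathcal R(0)$. Now replace $x$ by $\sqrt{1-\tau^2}\,x+\tau G$, with $G$ an independent standard Gaussian. The risk converges locally uniformly as $\tau\to0$. So for small $\tau$ the minimum over the box is still positive, interior, and below $\delta\mathcal R(0)$.

**(iii)** The analytic function $s\mapsto\sigma(-s)$ is negative on $(0,\infty)$ and tends to zero at both ends. Choose $0<s^*<s'$ at which it takes equal values. Let $x\sim\mathcal N(-M,1)$ and $w^*=s^*/M$. As $M\to\infty$,
$$
\mathcal R(s/M)\to\tfrac12(\sigma(-s)-\sigma(-s^*))^2
$$
locally uniformly in $s$. The limit is positive at $0$ and has an isolated zero at $s'$. For large $M$ this gives a local minimum near $s'/M$ with risk below $\delta\mathcal R(0)$. Its risk is positive, since $\sigma$ is strictly increasing on $(0,\infty)$ and $\mathbb P(x>0)>0$. ∎

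## D Proofs for Section 4

### D.1 Proof of Proposition 5

By a linear change of variables, assume $\Sigma=I$. Let $P_n$ and $P$ denote empirical and population averages. We use two concentration bounds, each with failure probability $\delta/2$.

First, for $n\ge k$ isotropic log-concave samples in $\mathbb R^k$, we have $\|P_nxx^T-I\|\le C\sqrt{k/n}$ with probability at least $1-Ce^{-c\sqrt k}$ (Adamczak et al., 2011). Appending independent Gaussian coordinates to reach $k=\lceil Cm\rceil$ gives
$$
\|P_nxx^T-I\|\le C\sqrt{m/n}.\tag{14}
$$
This proves the first assertion.

Second, consider the sets $A_1\cap A_2\cap\{(e^Tx)^2>s\}$, where $A_1,A_2$ are open or closed half-spaces, possibly trivial, and $\|e\|=1$. They form a class of VC dimension at most $Cd$. The VC inequality (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality give
$$
\sup_A|P_n(A)-P(A)|\le C\sqrt{m/n}.\tag{15}
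$$

In the notation of Appendix A.1, $\sigma'=2\phi-\tilde\phi$, where $\tilde\phi(z)=\frac12+\frac12\operatorname{sgn}(z)(1-\omega(|z|))$. By (2), $\tilde\phi$ is nondecreasing with values in $[0,1]$, as is $\phi$. Fix $M\ge1$. Writing each factor as an integral of indicators of its superlevel sets, (15) yields, for all $w,\tilde w$ and unit $e$,
$$
\big|(P_n-P)\big[\sigma'(w^Tx)\sigma'(\tilde w^Tx)\min\{(e^Tx)^2,M\}\big]\big|\le CM\sqrt{m/n}.
$$
For the remainder, use $(z-M)_+=z-\min\{z,M\}$. Then (14), (15) and (F2) give
$$
(P_n+P)\big((e^Tx)^2-M\big)_+\le CM\sqrt{m/n}+Ce^{-c\sqrt M}.
$$
Choose $M=C\log^2(2/\xi)$. Since $|\sigma'|\le3/2$, the assumed sample size gives
$$
\sup_{w,\tilde w}\big\|(P_n-P)\big[\sigma'(w^Tx)\sigma'(\tilde w^Tx)xx^T\big]\big\|\le\xi .
$$
Finally, with $\tilde w_s=w^*+s(w-w^*)$,
$$
\nabla\hat{\mathcal R}_n(w)-\nabla\mathcal R(w)=\int_0^1(P_n-P)\big[\sigma'(w^Tx)\sigma'(\tilde w_s^Tx)xx^T\big]\,ds\;(w-w^*),
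$$
which proves the second assertion. ∎

### D.2 Proof of Theorem 6

For (i), apply Proposition 5 with $\xi=1/400$. By Cauchy–Schwarz, $|\sigma'|\le3/2$ and $P_nxx^T\preceq2I$,
$$
\|\nabla\hat{\mathcal L}_n(w)-\nabla\hat{\mathcal R}_n(w)\|
=\Big\|\frac1n\sum_i(\sigma(w^{*T}x_i)-Y_i)\,\sigma'(w^Tx_i)\,x_i\Big\|\le3\hat{\mathcal L}_n(w^*)^{1/2}.
$$
So GD on $\hat{\mathcal L}_n$ satisfies (11) with $\zeta=3\hat{\mathcal L}_n(w^*)^{1/2}$. Iterating (12) proves (i).

For (ii), apply Proposition 5 with $\xi=c\kappa^{-3/2}H^{-1}$. Since $\|\cdot\|\le\|\cdot\|_{\Sigma^{-1}}$, GD on $\hat{\mathcal R}_n$ satisfies (11) with $\zeta=0$. The proof of Theorem 3(iii) covers exactly this iteration. ∎
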